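# Temporal logic with predicate abstraction and forbidden patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** The temporal logic $LTL_{\lambda=}$ with predicate abstraction and equality describes pebbles moving over a domain, and is known not to be recursively axiomatizable. We study it under policies that forbid finite patterns of moves, with equality as the only predicate. If the allowed histories have unbounded clique-width, validity under the policy is not recursively enumerable. If they have bounded clique-width and the set of forbidden patterns is finite, or definable in monadic second-order logic, validity is decidable. Monadic and rigid binary predicates may be added when some pebble never revisits an element. The lower bound follows from a first-order version of Seese's theorem: every hereditary class of finite ordered binary structures of unbounded clique-width has an undecidable first-order theory. Neither set quantifiers nor auxiliary predicates are needed.

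## 1 Introduction

The subject of this paper is the logic $LTL_{\lambda=}$, which extends linear temporal logic by flexible constants, equality and Fitting's predicate abstraction [13]. Lisitsa and Potapov [16] read the constants as pebbles, standing for processes or agents that use resources. They proved that the logic is not recursively axiomatizable and asked for decidable cases. Restricting the formulae leaves little room. One constant already gives undecidability [8], and the decidable fragment of [7] has one variable, future operators only, and finite time.

One may instead keep the logic and restrict the systems. In the proof of [16], pebbles revisit elements in the order of their first visits, as in a queue. Which behaviours must a system avoid for verification to become possible? We answer this question for *policies*, that is, for restrictions given by forbidden finite patterns. Suppose that equality is the only predicate and that finitely many patterns are forbidden. Then validity under the policy is decidable if the allowed histories have bounded clique-width, and is not recursively enumerable otherwise (Theorem 2). The same holds with monadic and rigid binary predicates, provided that some pebble never revisits an element.

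Behind this is a result on classical logic (Theorem 1). Consider a class of finite linearly ordered structures, with relations of arity at most two, that is closed under induced substructures. *If its first-order theory is decidable, then it has bounded clique-width.* This covers hereditary classes of ordered graphs, permutations and set partitions.

That bounded width leads to decidability is standard [5, 17]; see [3] for an application to permutations. Converses are known for logics with set quantifiers. Seese [23] proved one for tree-width and monadic second-order logic (MSO) with edge sets, and Courcelle and Oum [6] for clique-width and MSO with parity. These proofs use set variables to guess a grid. A first-order sentence cannot guess, and for non-hereditary classes the first-order converse is false (Example 3). For hereditary classes the closest result is that of Bonnet et al. [2]: a hereditary class of ordered graphs of unbounded twin-width interprets all graphs. This leaves open the classes of bounded twin-width and unbounded clique-width, among them all proper permutation classes of unbounded clique-width.

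Our main step replaces guessing by deletion (Proposition 3). We create intervals of twins without making the width bounded, store labels in their lengths, and carry the labels to where they are needed by first-order formulae.

Several ingredients have precedents. Twins code labels in [9], inside explicit regular obstructions. The edges in Lemma 2 are entries of rank profile matrices [10]. Our convoys resemble the insulators of [9] and the separators of [11], where they are also combined with well-linked sets.

Section 2 gives the definitions. Section 3 shows how $LTL_{\lambda=}$ expresses first-order properties of histories, and gives examples. Section 4 eliminates labels. Section 5 models Minsky machines and proves the two theorems, and Section 6 concludes.

## 2 Syntax and Semantics

We follow [16]. A finite alphabet contains constants $c_1,\dots,c_\kappa$ (the *pebbles*), equality, and possibly predicate symbols. Formulae are built from atoms over variables by Boolean connectives, the operators $\bigcirc,\Diamond$, their past versions $\odot,\blacklozenge$, and abstraction $\langle\lambda x.\varphi\rangle(t)$.

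A model has a domain $D$ and interprets constants and predicates at each moment $u\in\mathbb N$. We write $c(u)$ for the position of pebble $c$, and call $(c_1(u),\dots,c_\kappa(u))$ the *placement* at $u$. Variables are rigid, and abstraction binds $x$ to the current value of $t$. Sentences are evaluated at $0$, where $\odot\varphi$ is false. Throughout, predicates have arity at most two, and binary predicates are rigid, that is, independent of time.

**Definition 1.** The *history* of a model is $(\mathbb N,<)$ with the following relations, for all pebbles $a,b$, propositional letters $p$, unary predicates $P$ and binary predicates $E$:

- $Same_{ab}(u,v)$ iff $a(u)=b(v)$;
- $p(u)$ iff $p$ holds at $u$;
- $P_a(u,v)$ iff $P$ holds of $a(u)$ at moment $v$;
- $E_{ab}(u,v)$ iff $E$ holds of $(a(u),b(v))$.

A *pattern* is a finite induced substructure of a history, up to isomorphism.

Every sentence of $LTL_{\lambda=}$ translates effectively into a first-order sentence about histories. A variable is represented by the pebble and the moment from which its value was taken.

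**Definition 2.** A *policy* $\Pi$ is the class of all models whose histories contain no pattern from a given set $F$. It is

- *pure* if equality is the only predicate of positive arity;
- *clocked* if some pebble never revisits an element, in any model of $\Pi$;
- *definable* if $F$ is the set of finite models of an MSO sentence, in particular if $F$ is finite.

The *age* of $\Pi$ is the class of patterns that occur in its models.

An *ordered binary structure* is a linear order with finitely many relations of arity at most two. A class of finite structures, always in one signature, is *hereditary* if it is closed under induced substructures. Ages are hereditary.

Each binary relation $\rho$ other than the order gives two undirected *basic graphs*. They join $u<v$ when $\rho(u,v)$ holds, and when $\rho(v,u)$ holds, respectively. For a basic graph $E$ and disjoint sets $A,B$, let $\mathrm{rk}_E(A,B)$ be the rank over $\mathbb F_2$ of the $A\times B$ adjacency matrix. Let $\mathrm{rk}(A,B)$ be the maximum over $E$.

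**Definition 3.** A finite ordered binary structure $M$ has *width* at most $w$ if its elements are the leaves of a rooted binary tree with the following property. For each node, the set $A$ of leaves below it is a union of at most $w$ intervals, and $\mathrm{rk}(A,M\setminus A)\le w$. A policy has bounded width if its age does.

Unless MSO is mentioned, interpretations are first-order and have no parameters or additional predicates. We use the following known facts.

- **F1.** Bounded width is equivalent to bounded clique-width, with the order counted as a relation [1, 20]. MSO transductions preserve bounded clique-width. For graphs with no $K_{r,r}$ subgraph, $r$ fixed, it is equivalent to bounded tree-width [5].
- **F2.** For each $w$ and each finite binary signature, one MSO interpretation produces, from labellings of the infinite binary tree, all finite or countable structures whose finite substructures have clique-width at most $w$ [1, 4]. The MSO theory of that tree is decidable [21].
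- **F3.** A graph of sufficiently large tree-width has a subgraph of maximum degree three and large tree-width [22]. It also has a large *well-linked* set, in which any two disjoint subsets of equal size $n$ are joined by $n$ disjoint paths [14].
- **F4.** For each $s$ there is $c$ such that every $n\times n$ zero-one matrix with more than $cn$ ones has a division into $s\times s$ zones, each containing a one [18].
- **F5.** Suppose that, for every $k$, some member of a hereditary class of ordered graphs has intervals $I_1<\dots<I_k<J_1<\dots<J_k$ with all $\mathrm{rk}(I_i,J_j)\ge k$. Then the class interprets all finite graphs [2, Theorem 1].

## 3 Properties of histories expressible in $LTL_{\lambda=}$

Abstraction stores elements but not moments. Some moments can nevertheless be named. Call a moment *$r$-early* if it is among the first $r$ moments with its placement.

**Proposition 1.** *Given $r$ and a first-order sentence $\varphi$, one can compute an $LTL_{\lambda=}$ sentence that holds in a model iff the restriction of its history to the $r$-early moments satisfies $\varphi$.*

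**Proof.** For $\bar x=(x_1,\dots,x_\kappa)$ put
$$G_1(\bar x)=\bigwedge_i\langle\lambda y.y=x_i\rangle(c_i),\qquad G_{j+1}=G_1\wedge\odot\blacklozenge G_j,\qquad At_j=G_j\wedge\neg G_{j+1}.$$
Thus $At_j(\bar x)$ holds exactly at the $j$th moment with placement $\bar x$. Represent a first-order variable $u$ by a tuple $\bar x^u$ and a number $j\le r$, and write $At(u)$ for $At_j(\bar x^u)$. Translate $\exists u\,\psi$ as
$$\bigvee_{j\le r}\blacklozenge\Diamond\langle\lambda\bar x^u.\,At_j(\bar x^u)\wedge\psi_j\rangle(\bar c),$$
where $\psi_j$ translates $\psi$ with the number $j$ assigned to $u$.

The atoms $u<v$ and $u=v$ become $\blacklozenge\Diamond(At(u)\wedge\bigcirc\Diamond At(v))$ and $\blacklozenge\Diamond(At(u)\wedge At(v))$. The atoms $p(v)$ and $P_a(u,v)$ become $\blacklozenge\Diamond(At(v)\wedge p)$ and $\blacklozenge\Diamond(At(v)\wedge P(x^u_a))$. The remaining atoms become $x^u_a=x^v_b$ and $E(x^u_a,x^v_b)$. □

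### 3.1 Pebble systems and their visit graphs

The *visit graph* of a pattern consists of the path through its moments and one vertex for each visited element. An element is joined to the moments at which it is visited.

**Proposition 2.** *A pure policy has bounded width iff the visit graphs of its age have bounded tree-width. If a pure or clocked policy has unbounded width, then, for some $r$, so does the class of patterns in its age in which no placement occurs more than $r$ times.*

**Proof.** For a clocked policy take $r=1$. Now let the policy be pure. Moments have degree at most $\kappa+2$ and meet every edge, so visit graphs exclude $K_{\kappa+3,\kappa+3}$. Patterns and visit graphs are obtained from each other by MSO transductions, since edge labels can be guessed in graphs of bounded degeneracy [5]. The first claim follows from F1.

Take a visit graph of large tree-width and a subgraph $W$ as in F3. Keep only the moments joined in $W$ to an element. Each placement now occurs at most $3\kappa$ times. In the union of $W$ and the time path, every discarded moment has degree at most two. Suppressing these moments keeps the tree-width large and gives a subgraph of the new visit graph. Apply F1 again. □

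### 3.2 Examples

Consider one pebble and no predicates except equality. Patterns can then be written as words.

**Example 1.** Forbidding $abab$ imposes a stack discipline. The visit graphs are planar, with all moments on the outer face and all other vertices adjacent to moments. So they have bounded tree-width, and by Theorem 2 the whole logic is decidable under this policy.

**Example 2.** Forbidding $abba$ allows queues. Let the pebble visit $n$ new elements, and then alternately revisit the oldest element not yet revisited and visit a new one. Eventually every second moment shares its element with the moment $2n-1$ steps later. These visit graphs have unbounded wall minors, so validity is not recursively enumerable.

**Example 3.** Take the models $(1\,2\cdots n)^\omega$, $n\ge1$, which do not form a policy. Their visit graphs have $K_{n,n}$ minors, so their width is unbounded. However, their histories are uniformly definable on pairs in $(\mathbb N,<)$, with $n$ as a parameter. Hence their first-order theory, and with it $LTL_{\lambda=}$ validity, is decidable. The finite words $(1\,2\cdots n)^n$ likewise have unbounded width and a decidable first-order theory. Closure under deletion is therefore essential in both theorems.

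## 4 Labelled graphs and their modelling by hereditary classes

For an ordered graph $H$, let $H^+$ be $H$ with *line edges* added between consecutive vertices. All partitions below are into intervals. The graph $H/\mathcal P$ joins two distinct parts of $\mathcal P$ if $H$ has an edge between them. A *$p$-labelling* assigns one of $p$ labels to each vertex or part. In formulae, a part is represented by its first element.

Call $H$ *$s$-sparse* if there are no intervals $I_1<\dots<I_s$ and $J_1<\dots<J_s$ with an edge between every $I_i$ and every $J_j$. Subgraphs and quotients inherit this property. The first lemma is a standard device; see [5].

**Lemma 1.** *For all $s,q$ there is $p$ with the following property. If $H$ is $s$-sparse, any assignment of $q$ labels to the vertices and ordered adjacent pairs of $H^+$ is defined, by fixed first-order formulae, from some $p$-labelling of $H$.*

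**Proof.** By F4, $H^+$ has an orientation of bounded out-degree. Colour it with boundedly many colours so that the ends of every directed path of length one or two differ. Record at each vertex its colour and the colours of its out-neighbours. An edge is directed from $u$ to $v$ iff the colour of $v$ is among the latter colours at $u$. Store the labels of each edge at its tail, listing the out-neighbours in increasing order. □

For the rest of this section, $\mathcal C$ is a hereditary class of unbounded width whose only relations are the order and the basic graphs. We assume that for some $k\ge2$:

$(*)$ no basic graph $E$ of a member of $\mathcal C$ has intervals $I_1<\dots<I_k<J_1<\dots<J_k$ with all $\mathrm{rk}_E(I_i,J_j)\ge k$.

### 4.1 A sparse definable graph

Elements $x,y$ are *twins* if, in every basic graph, they have the same neighbours outside $\{x,y\}$. This is an equivalence relation. A *run* is a maximal interval of twins. An element is *inner* if it is neither first nor last in its run. Let $M^\flat$ be $M$ without its inner elements. Deleting inner elements creates no new twins: if an inner element distinguishes $x$ from $y$, so does one end of its run.

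**Lemma 2.** *There are numbers $s,R$ and a first-order formula defining a graph $H(M)$ on each $M\in\mathcal C$ such that:*

*(a) $H(M)$ is $s$-sparse;*

*(b) disjoint intervals $I,J$ with $\mathrm{rk}(I,J)\ge R$ are joined by an edge;*

*(c) inner elements are isolated, and $H(M^\flat)$ has the same edges as $H(M)$;*

*(d) every edge has a witness set $W$ of at most $2R$ elements, such that it is an edge of $H(M')$ whenever $W\subseteq M'\subseteq M$.*

**Proof.** Put $R=k^3$. Fix a basic graph and omit it from the notation. For intervals $I<J$, with $x=\max I$ and $y$ either end of $J$, put
$$\delta=\mathrm{rk}(I,J)-\mathrm{rk}(I-x,J)-\mathrm{rk}(I,J-y)+\mathrm{rk}(I-x,J-y).$$
If row $x$ is independent of the other rows on $J-y$, it is so on $J$. Hence $\delta\in\{0,1\}$. By symmetry, $\delta=1$ exactly when the last three ranks all equal $\mathrm{rk}(I,J)-1$.

Join $x$ and $y$ if, for some basic graph and some such $I,J$, we have $\delta=1$ and $k\le\mathrm{rk}(I,J)\le R$. This is first-order, since only bounded ranks occur.

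*(d)* Take $x$, $y$, and the rows and columns of a largest nonsingular submatrix of $(I-x)\times(J-y)$. Keeping these elements preserves all four ranks.

*(c)* In a rectangle defining an edge, the sets $I-x$ and $J-y$ are nonempty and contain no twin of $x$ and of $y$, respectively. So $x$ and $y$ are not inner. Passing from $M$ to $M^\flat$, or back by taking convex hulls, only removes or adds copies of rows in $I-x$ and of columns in $J-y$. The four ranks are unchanged.

*(b)* Suppose that no edge joins $I<J$, and shrink $I$ until $\mathrm{rk}(I,J)=R$. Then $\delta=0$ for every subrectangle of rank at least $k$. Let $I'$ be an initial segment of $I$ with $\mathrm{rk}(I',J)=k^2$. By subadditivity of rank, $J$ splits into $J_1<\dots<J_k$ with all $\mathrm{rk}(I',J_j)\ge k$.

Let $J'$ be an initial or final segment of an interval $J''\subseteq J$, with $\mathrm{rk}(I',J')\ge k$. Summing $\delta$ over the rectangles that extend $I'\times J'$ to a corner in $(I\setminus I')\times(J''\setminus J')$ gives
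$$\mathrm{rk}(I,J'')-\mathrm{rk}(I,J')=\mathrm{rk}(I',J'')-\mathrm{rk}(I',J').$$
Apply this to both inclusions in $J_j\subseteq J_j\cup\dots\cup J_k\subseteq J$. It shows that the columns of $J_j$ span a subspace of codimension at most $k^2-k$ in the column space of $I\times J$. This bound survives restriction to fewer rows. Split $I$ into $I_1<\dots<I_k$ with all $\mathrm{rk}(I_i,J)\ge k^2$. Then all $\mathrm{rk}(I_i,J_j)\ge k$, contrary to $(*)$.

*(a)* Suppose that (a) fails for a very large $s$. Keeping half of each family, we may assume that one family precedes the other. By the bipartite Ramsey theorem, we may assume that all chosen edges come from one basic graph and use the same end of $J$. Say $y=\max J$; otherwise reverse the order of columns.

Group the intervals into $k\times k$ zones. By $(*)$, one zone has rank less than $k$. Its diagonal supplies edges $x_iy_i$ with $x_1<\dots<x_n$ and $y_1<\dots<y_n$, where $n$ is large. The rectangle $Y=[x_1,x_n]\times[y_1,y_n]$ has rank less than $k$. Let $Q_i=[a_i,x_i]\times[b_i,y_i]$ define the $i$th edge. No $Q_i$ lies inside $Y$.

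If $a_i\ge x_1$, then $b_i<y_1$, so column $y_i$ of $Y$ is independent of the earlier columns of $Y$. This happens for fewer than $k$ indices. The same holds for the case $b_i\ge y_1$. After discarding these indices, all $a_i<x_1$ and all $b_i<y_1$.

Pass to a long subsequence on which each of $(a_i)$ and $(b_i)$ is non-increasing or strictly increasing. If $(a_i)$ is non-increasing, then all columns $y_i$ are independent in the last rectangle, whose rank is at most $R$. This is impossible, and similarly for $(b_i)$. So both sequences increase.

Colour each pair $i<j$ by the rank of $Q_i\cap Q_j$, and take a monochromatic triple $f<g<h$. Divide $Q_g$ into $3\times3$ blocks with centre $Q_f\cap Q_h$. The upper left four blocks form $Q_f\cap Q_g$, and the lower right four form $Q_g\cap Q_h$. Both have the same rank as the centre.

By adding middle rows to other rows, and then middle columns to other columns, we can therefore clear all blocks except the upper right, the centre and the lower left. These operations preserve the four ranks in $\delta$. Deleting row $x_g$ now affects only the lower left block, and deleting column $y_g$ only the upper right block. Thus $\delta=0$, a contradiction. □

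### 4.2 Convoys

**Definition 4.** A *convoy* of length $m$ in an ordered graph consists of disjoint intervals $B_1,\dots,B_t$, the *bands*, and a set $Z$ of *hubs* outside them. Each band is cut into nonempty intervals $B_j^1,\dots,B_j^m$, the *pieces*, numbered from left to right or from right to left. We require that:

1. each $B_j$ with $j>1$ has a *parent* $B_i$, $i<j$, with an edge between $B_j^u$ and $B_i^u$ for every $u$;
2. each hub has a parent band and is adjacent to all its pieces.

The *cells* are the sets $C^u=\bigcup_jB_j^u$. The convoy is *closed* if, for $1<u<m$, all neighbours of $C^u$ lie in $C^{u-1}\cup C^u\cup C^{u+1}\cup Z$. Its *size* is the number of vertices in its bands.

Consecutive cells, with the same hubs, form a convoy called a *segment*. Segments of closed convoys are closed. A *coarsening* is obtained from a segment by merging consecutive cells. In an $s$-sparse graph, each band of a convoy of length at least $s$ has fewer than $s$ children, counting both bands and hubs.

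A class of $s$-sparse graphs is *tame* if there are $t$ and $m_0\ge s$ such that every convoy of length at least $m_0$ has at most $t$ bands. Such a convoy has fewer than $st$ hubs. Otherwise the class is *wild*. By the bound on children, a wild class has, for every $n$, arbitrarily long convoys with $n$ bands, each the parent of the next. We call these *chains*.

**Lemma 3.** *In a tame class, for each $m$, every sufficiently long one-band convoy has a coarsening that is the first band of a closed convoy of length $m$.*

**Proof.** We show that, for each $m\ge m_0$, every sufficiently long convoy has a coarsening of length $m$ that is closed or admits another band or hub. There can be at most $t+st$ such extensions, so the lemma follows by iteration.

Let the length be $n$, and write $C(u,v]=C^{u+1}\cup\dots\cup C^v$. Colour each triple $0\le u<v<w\le n$ by the answers to two questions:

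- Has $C(u,v]$ a neighbour outside $C(0,w]\cup Z$?
- Has $C(v,w]$ a neighbour outside $C(u,n]\cup Z$?

Take a large homogeneous set $u_0<u_1<\cdots$, and form the coarsening with cells $C(u_{i-1},u_i]$. If both answers are negative, it is closed.

Otherwise each of its cells, except possibly the first and last, has a neighbour $y_i$ outside its bands and hubs. Choose $m$ indices for which these edges start in the same band, the $y_i$ lie in the same gap between bands and hubs, and the $y_i$ are constant or strictly monotone. Merge cells so that each contains one chosen index. A constant sequence gives a new hub. The convex hull of a strictly monotone sequence gives a new band. □

**Lemma 4.** *Let $\mathcal I_1,\dots,\mathcal I_t$ be families of intervals. Suppose that, for $j<t$, the neighbours of each non-singleton member of $\mathcal I_j$ are covered by at most $q$ members of $\mathcal I_{j+1}$. Consider a convoy with at most $t$ bands whose first band lies in a member of $\mathcal I_1$. If it is long enough in terms of $t,q,m$, it has a segment of length $m$ in which every band lies in a member of some $\mathcal I_j$.*

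**Proof.** Treat the bands in order. Suppose that the parent of $B$ has depth $j$, where the first band has depth one, and lies in a member of $\mathcal I_j$. In each piece of $B$ choose a neighbour of the parent. At least a fraction $1/q$ of these lie in one member of $\mathcal I_{j+1}$. That member contains all pieces strictly between the first and last of them. Pass to the corresponding segment. □

**Lemma 5.** *In a tame class, for each $m\ge m_0$ there is $N$ with the following property. The bands of any closed convoy of length $m+2t$ contain the bands of a closed convoy of length $m$ and size at most $N$.*

**Proof.** Inside the given bands, choose a closed convoy of length $m+2t$ and least size. We claim that its middle $m$ cells have bounded size.

Otherwise some band of this middle segment is very large. Cut it into singletons and apply Lemma 3. Then apply Lemma 4, with $\mathcal I_j$ consisting of the singleton hubs and the bands of the segment $t+2-j,\dots,t+m+j-1$ of the chosen convoy. We obtain a closed convoy of length $m+2t$ inside cells $2,\dots,m+2t-1$. This contradicts minimality. □

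### 4.3 Carrying labels

Let $\mathcal P$ be a partition of an $s$-sparse graph. For distinct adjacent parts $Q,Q'$, let $u(Q,Q')$ be the first vertex of $Q$ with a neighbour in $Q'$. Refine $\mathcal P$ to $\mathcal P^*$ by cutting on both sides of every such vertex.

**Lemma 6.** *(a) For each $p$ there is $p'$ such that every $p$-labelling of $\mathcal P^*$ is defined, by fixed first-order formulae, from the graph and some $p'$-labelling of $\mathcal P$.*

*(b) After $s$ successive refinements, the neighbours of any non-singleton part are covered by at most $s$ parts of $\mathcal P$.*

**Proof.** (a) A part of $\mathcal P^*$ begins at the start of an old part, at some $u(Q,Q')$, or just after it. Attach its label to that old part or to the pair $(Q,Q')$. Apply Lemma 1 to the quotient by $\mathcal P$.

(b) Let $Q_0\supseteq\dots\supseteq Q_s$ be parts of the successive partitions, with $|Q_s|>1$. Let $D_j$ be the portion of $Q_j$ to the left of $Q_{j+1}$. Suppose that $P\in\mathcal P$ is adjacent to $Q_s$ and $P\ne Q_0$. The first vertex of $Q_j$ with a neighbour in $P$ becomes a singleton at the next refinement. It cannot lie in $Q_{j+1}$ or to its right, so it lies in $D_j$. Thus $P$ is adjacent to all of $D_0<\dots<D_{s-1}$. By sparseness there are fewer than $s$ such parts $P$. □

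### 4.4 Storing labels

**Proposition 3.** *Let $s$ be as in Lemma 2. For every $p$ there are an interpretation $\Phi$ and a class $\mathcal G$ of $s$-sparse ordered graphs such that the graphs $H^+$, $H\in\mathcal G$, have unbounded tree-width, and every $p$-labelling of every member of $\mathcal G$ is $\Phi(M)$ for some $M\in\mathcal C$.*

**Proof.** Let $\ell=(p')^2+2$, where $p'$ will be chosen below. A *store* of $T\in\mathcal C$ is a run of length at least $\ell$. Let $\mathcal P(T)$ be the partition of $T^\flat$ obtained by cutting between the two ends of each store.

Delete all inner elements outside stores, and leave between $1$ and $(p')^2$ inner elements in each store. The result belongs to $\mathcal C$. In it, fixed formulae define $T^\flat$, $H(T^\flat)$, $\mathcal P(T)$ and the number left in each store. That number can code the labels of the two parts meeting there. Hence, if $T$ has a store, every $p'$-labelling of $\mathcal P(T)$ is definable in this way.

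We distinguish two cases for the class $\{H(M):M\in\mathcal C\}$.

**Wild case.** Put $p'=p$. Let $\mathcal G$ consist of the graphs $H(T^\flat)/\mathcal P(T)$, where $T$ has a store.

Take a very long chain with $n$ bands in some $H(M)$. Choose $n$ cells far from each other and from the ends. In each, choose $n-1$ edges linking consecutive bands. Let $W$ be the union of their witness sets, so $|W|\le2Rn^2$.

The chosen pieces separate each band into $n+1$ stretches. In every stretch choose a long interval disjoint from $W$. By the ordinary and bipartite Ramsey theorems, we can select $\ell$ elements from each interval so that they are twins in the structure $T$ formed by $W$ and all selected elements.

The chosen edges survive in $H(T)$, and their ends are not inner, by Lemma 2(c,d). So the $n+1$ selected sets in a band lie in distinct stores. Their cuts enclose $n$ consecutive intervals of $T^\flat$ within that band. The $i$th interval contains the chosen edge ends of the $i$th chosen piece. Contracting these intervals exhibits an $n\times n$ grid minor in $(H(T^\flat)/\mathcal P(T))^+$.

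**Tame case.** Let $t,m_0$ witness tameness. Let $\mathcal Q(T)$ result from $\mathcal P(T)$ by $s(t-1)$ refinements in $H(T^\flat)$. By Lemma 6(a), choose $p'$ so that all $p$-labellings of $\mathcal Q(T)$ are definable from $p'$-labellings of $\mathcal P(T)$. This choice depends only on $p,s,t$, and it fixes $\ell$.

Let $\mathcal G$ consist of the graphs $H(T^\flat)/\mathcal Q(T)$, where $T$ has a store. It remains to prove unboundedness. Fix $m\ge m_0$ large in terms of $\ell,t,s,R$ and the signature. Then take $N$ from Lemma 5.

*Creating stores.* Consider a closed convoy of length $m$ in $H(T)$. Split each band into three *blocks*: its first piece, its last piece, and the middle. We claim that elements can be deleted from the middle blocks so that:

(i) each middle block contains $\ell$ consecutive twins;

(ii) disjoint sets $I,J$ that split no block and have $\mathrm{rk}(I,J)\ge R$ still have rank at least $R$ after the deletion.

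Let $O$ be the complement of the bands. The set $O\setminus Z$ is a union of at most $t+st+1$ intervals, none adjacent to a middle block $B$. By Lemma 2(b),
$$\mathrm{rk}(B,O)\le d:=R(t+st+1)+st.$$

Reduce the middle blocks provisionally, one at a time. When treating $B$, consider each basic graph $E$ and each union $S$ of other blocks, as currently reduced. If $\mathrm{rk}_E(B,S)\ge R$, mark $R$ rows of $B$ independent on $S$. Otherwise mark a basis of the rows of $B$ on $O\cup S$; it has fewer than $R+d$ members. Reduce $B$ to all its marked elements, its *core*.

If $B\subseteq I$, then $S\subseteq J\subseteq O\cup S$ for one of these sets $S$. So $\mathrm{rk}_E(I,J)$ is unchanged or remains at least $R$. The case $B\subseteq J$ is symmetric. Thus (ii) holds whenever the cores are kept. Their sizes are bounded independently of $m$.

Return to the unreduced blocks. In the $j$th middle block choose a long stretch $X_j$ of pieces avoiding its core. Since $m$ is large, we can arrange that the cell indices of different stretches are at distance at least two from each other and from $1$ and $m$. Then $X_j$ has no edge to another stretch, to an end block, or to $O\setminus Z$.

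By Lemma 2(b), the rank between $X_j$ and the union of $O$, the end blocks, the cores and the other stretches is bounded independently of $m$. By the pigeonhole principle and Ramsey's theorem, $X_j$ contains $\ell$ elements that have the same neighbours in this union and form a clique or an independent set in each basic graph. In the middle blocks keep only these elements and the cores. This gives (i) and (ii).

*The construction.* Start with any $M\in\mathcal C$. Repeat the above step as long as the current structure has a closed convoy of length $m$ and size at most $N$ whose bands avoid all previously used bands. Used bands keep their first and last elements, so each new band is an interval of $M$. Twins remain twins under later deletions. Let $T$ be the final structure.

*Claim 1. A bound on the tree-width of $H(T^\flat)^+$ gives a bound on the width of $M$.*

By Lemma 2(c), restoring inner elements only adds paths parallel to line edges, or subdivides those edges. So $H(T)^+$ also has tree-width at most some $w$.

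Call the blocks from all steps, and the single elements outside them, *atoms*. They partition $M$ into intervals of size at most $N$, each meeting $T$. Contracting them in $H(T)^+$ gives a graph $\Gamma$ of tree-width at most $w$. By (ii) and Lemma 2(b), disjoint intervals made of atoms and having rank at least $R$ in $M$ are adjacent in $\Gamma$.

A tree decomposition of $\Gamma$ yields a binary tree on the atoms in which, for the set $A$ below any node, at most $w+1$ atoms cover all edges leaving $A$. Since $\Gamma$ contains the line edges, $A$ is a union of $O(w)$ intervals. Removing the covering atoms leaves $O(w)$ intervals on each side, with no edges across. Hence $\mathrm{rk}(A,M\setminus A)=O(w^2R+wN)$. Splitting each atom arbitrarily into leaves proves the claim.

*Claim 2. The parts of $\mathcal Q(T)$ have size bounded independently of $M$.*

Suppose that a part is very large. Cut it into singletons and apply Lemma 3 in $H(T^\flat)$. By Lemma 6(b), we can then apply Lemma 4, with $\mathcal I_j$ the partition obtained from $\mathcal P(T)$ by $s(t-j)$ refinements. This gives a closed convoy of length $m+2t+2N$ in which every band lies in a part of $\mathcal P(T)$.

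Restore the inner elements lying in the convex hulls of its bands, adding them to neighbouring pieces. By Lemma 2(c), this gives a closed convoy in $H(T)$. No band contains two elements of one store. Indeed, the ends of a band are not inner, so it would then contain both ends of the store, which lie in different parts of $\mathcal P(T)$.

Remove $N$ cells from each end. A used band has at most $N$ elements. If it met a remaining band, it would lie entirely in the untrimmed band together with its $\ell$ twins, which is impossible. So the remaining convoy avoids all used bands. By Lemma 5 another step of the construction is available, a contradiction.

By Claim 2, passing from $H(T^\flat)^+$ to its quotient by $\mathcal Q(T)$ reduces tree-width by at most a constant factor. By Claim 1, the tree-width of this quotient is unbounded as $M$ ranges over $\mathcal C$. □

## 5 Modelling of Minsky machines under a policy

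In [16] a counter is a distance between two pebbles. Here it will be the net number of paths crossing a cut. This representation does not depend on the lengths of the paths.

**Definition 5.** A *$t$-track* of size $n$ in $H$ consists of disjoint sets $C_1,\dots,C_n$ and $n$ disjoint paths in $H^+$ from $C_1$ to $C_n$. Each $C_i$ is connected in $H^+$ and is a union of at most $t$ intervals. Each path edge lies within one $C_i$ or joins consecutive sets.

**Lemma 7.** *If $\mathcal G$ is a class of $s$-sparse graphs $H$ with $H^+$ of unbounded tree-width, then, for some $t$, it has arbitrarily large $t$-tracks.*

**Proof.** If $\mathcal G$ is wild, take a chain with $n$ bands and length $n$. Its bands are the sets of a $1$-track, and each cell contains one of the required paths.

Let $\mathcal G$ be tame and $n\ge m_0$. Take a very large well-linked set $X$ in some $H^+$. Cut the order into many intervals, each containing at least $2n+st$ members of $X$. Lemma 3 gives a closed convoy of length $2n-1$ with that many members of $X$ in every cell.

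There are $2n+st$ disjoint paths from the middle cell to the first, and at least $2n$ avoid the hubs. Stop each when it first reaches an end cell. Until then it stays in the bands and moves only within a cell or between consecutive cells. At least $n$ paths reach the same end. Their portions from the last visit to the middle cell form a track. □

### 5.1 Translation

Fix a Minsky machine for which the set $K$ of numbers $n$ such that it halts from $(n,0)$ is r.e.-complete [19]. We replace it by a finite automaton $\mathcal A$ with three integer counters, initially zero. Its transitions are labelled $+j$, $-j$ or $j{=}0$, for $j=1,2,3$.

The initial state has an *input loop* labelled $+1$. It is left, never to be re-entered, by the test $2{=}0$. Increments and zero branches of the machine are copied directly. A nonzero branch with a decrement is replaced by
$$-j;\quad(-j;\,+3)^*;\quad j{=}0;\quad(-3;\,+j)^*;\quad 3{=}0.$$
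This can be completed exactly when counter $j$ was positive, and its net effect is one decrement. At STOP, the automaton decrements counters $1$ and $2$ freely, tests them for zero, and accepts.

Thus $\mathcal A$ has an accepting computation using the input loop exactly $n$ times iff $n\in K$. In that case there is one whose counters stay nonnegative and end at zero.

Consider binary symbols $\sim,S,F_1,F_2,F_3$ and a unary symbol for each transition. A *$j$-source* has an outgoing but no incoming $F_j$-arc, and a *$j$-sink* has the reverse. Let $\theta_n$ be the conjunction of the following first-order conditions.

A1. The relation $\sim$ is an equivalence, and $S$ induces a partial injective successor function on its classes. Exactly one class has no predecessor.

A2. Each class carries one transition, and the transitions of successive classes fit together. The first class starts in the initial state, and a class without successor ends in the accepting state. The first $n$ classes carry the input loop, and the next does not.

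A3. Each $F_j$ is a partial injective function. Its arcs lie within a class or join successive classes, in either direction.

A4. A class contains one $j$-source if its label is $+j$, and none otherwise. It contains one $j$-sink if its label is $-j$, and none otherwise.

A5. No $F_j$-arc touches a class labelled $j{=}0$.

**Lemma 8.** *(a) If $\theta_n$ has a finite model, then $n\in K$.*

*(b) For each $s$ there is $p$ such that, for every $t$, some interpretation $\Psi_t$ has the following property. If $n\in K$ and an $s$-sparse graph has a sufficiently large $t$-track, then $\Psi_t$ maps some $p$-labelling of the graph to a model of $\theta_n$.*

**Proof.** (a) Following successors from the first class gives a finite sequence without repetitions. By A2 it describes a path of $\mathcal A$ to acceptance. We check its zero tests.

Sum the out-degree minus the in-degree of $F_j$ over the first $i$ classes. By A4 this is the value of counter $j$ after step $i$. By A3 it is also the net number of arcs from class $i$ to class $i+1$. At a test $j{=}0$ it is zero, by A5.

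(b) Take an accepting computation of length $h$ with nonnegative counters ending at zero, and a track of size at least $h$. Use $C_1,\dots,C_h$ as the classes. Pair the increments of each counter bijectively with later decrements, and give each pair its own path of the track.

For a pair at steps $a<b$, take the portion of the path ending at its first visit to $C_b$ and starting at its last preceding visit to $C_a$. This portion stays in $C_a,\dots,C_b$. Direct it forwards and put its arcs in the appropriate $F_j$. No pair spans a zero test of its counter, so A1–A5 hold.

To define this structure, label the vertices of each class by its transition, and mark the first vertex of each of its intervals. Mark at most $t-1$ edges connecting the intervals of each class, one directed edge from each class to the next, and the arcs of each $F_j$. Then $\sim$ is reachability using moves within marked intervals and at most $t-1$ connecting edges. Hence all the relations are first-order definable. The number of labels does not depend on $t$ or $n$, and Lemma 1 gives $p$. □

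### 5.2 Main results

**Theorem 1.** *Let $\mathcal C$ be a hereditary class of finite ordered binary structures of unbounded clique-width. There is a computable sequence of first-order sentences $\varphi_n$ in its signature such that $\varphi_n$ has a model in $\mathcal C$ if $n\in K$, and has no finite model otherwise. In particular, the first-order theory of $\mathcal C$ is not recursively enumerable.*

**Proof.** We may retain only the order and the basic graphs. They are definable without quantifiers, so heredity is preserved, and the width is unchanged.

If $(*)$ fails for every $k$, then $\mathcal C$ interprets all finite graphs by F5. Trakhtenbrot's theorem for graphs [12] gives sentences, including the graph axioms, that have a finite model exactly when $n\in K$. Translate them back through the interpretation.

Otherwise take, in this order, $s$ from Lemma 2, $p$ from Lemma 8, $\Phi$ and $\mathcal G$ from Proposition 3, and $t$ from Lemma 7. Let $\varphi_n$ be the translation of $\theta_n$ back through $\Psi_t\circ\Phi$. If $n\in K$, it has a model in $\mathcal C$ by Lemma 8(b) and Proposition 3. Any finite model of $\varphi_n$ yields one of $\theta_n$, so Lemma 8(a) gives the converse.

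Thus $\neg\varphi_n$ belongs to the theory of $\mathcal C$ iff $n\notin K$. □

**Corollary 1.** *A class of ordered graphs, permutations, or partitions of ordered sets that is defined by finitely many forbidden induced patterns has a decidable first-order theory iff it has bounded clique-width. In that case its MSO theory is decidable too.*

**Proof.** A permutation is a set with two linear orders, and a partition is an equivalence relation. Such a class is hereditary and MSO-definable. Apply Theorem 1 and F2. □

For example, the $321$-avoiding permutations have incidence graphs of bounded degree and unbounded tree-width [15]. By F1 and Theorem 1, their first-order theory is not recursively enumerable.

**Theorem 2.** *Let $\Pi$ be a pure or clocked policy. If $\Pi$ has unbounded width, the set of $LTL_{\lambda=}$ sentences in its alphabet that are valid in $\Pi$ is not recursively enumerable. If $\Pi$ is definable, the following are equivalent:*

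1. *validity in $\Pi$ is decidable;*
2. *validity in $\Pi$ is recursively enumerable;*
3. *$\Pi$ has bounded width.*

**Proof.** Suppose that the width is unbounded. Take $r$ and the hereditary class $\mathcal C$ given by Proposition 2, and take $\varphi_n$ from Theorem 1. By Proposition 1, compute an $LTL_{\lambda=}$ sentence $\chi_n$ saying that, for some $r$-early moment $e$, the $r$-early moments up to $e$ satisfy $\varphi_n$.

If $\chi_n$ is satisfiable, then $\varphi_n$ has a finite model, so $n\in K$. Conversely, let $n\in K$. Some pattern in $\mathcal C$ satisfies $\varphi_n$ and occurs in a model of $\Pi$. Delete all other moments preceding the last moment of this occurrence. The resulting model is still in $\Pi$. Its history begins with the pattern, all of whose moments are now $r$-early. So it satisfies $\chi_n$.

Hence $\neg\chi_n$ is valid in $\Pi$ iff $n\notin K$. This proves the first assertion and $2\Rightarrow3$. The implication $1\Rightarrow2$ is immediate.

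For $3\Rightarrow1$, observe that the histories of $\Pi$ are MSO-definable. One says that the order has type $\omega$, that the $Same$ relations form an equivalence on pebble–moment pairs respected by the predicates, and that no finite subset induces a member of $F$. By F2, one fixed MSO interpretation produces all these histories from labellings of the binary tree. It is therefore decidable whether one of them falsifies the first-order translation of a given sentence. □

## 6 Conclusion

For definable policies that are pure or clocked, bounded width is exactly what makes $LTL_{\lambda=}$ decidable. Whenever the width is unbounded, the incompleteness found in [16] reappears, with no symbols added to the alphabet. The reason is that a hereditary class of ordered binary structures of unbounded width can encode labels by deleting elements.

Our decision procedure uses a bound on the width, and we give no method for testing whether one exists. The lower bound uses matrix rank and so applies to binary structures. Its extension to higher arities, and to policies with predicates but no clock, is left open.
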